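# How much of uniform optimality survives: a Karlin–Rubin theorem for the e-value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-sided problem with monotone likelihood ratio, one test is most powerful against all alternatives. We ask what remains of this when tests are replaced by e-values and power by expected utility. Exact uniform optimality singles out the Neyman–Pearson utility. For every concave utility of sublinear growth, we find the smallest regret that can be guaranteed whenever uniformly most powerful tests exist. It is attained by an explicit calibrator that depends on neither the model nor the sample size. The main tool merges arbitrary tests, one per level, into a single e-value, with no assumption on the hypothesis. For bounded utilities the regret is at most a quarter of the range, and this constant is sharp. For a normal mean, we characterize the utilities that admit finite regret. The boundary lies at $\log z/\log\log z$, just below log utility.

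## 1. Introduction

A classical one-sided test needs no guess about the size of the effect. If the model has a monotone likelihood ratio and $p$ is the one-sided p-value, then the rule
$$\text{reject if } p\le\alpha$$
is most powerful against every alternative at once (Karlin and Rubin, 1956).

Koning (2024) treats an e-value $\varepsilon$ as a test with many decisions, in which the outcome $z$ is a rejection at level $1/z$. Power becomes the expected utility $\mathrm E^Q[U(\varepsilon)]$, and classical testing is the special case
$$U^{\mathrm{NP}}_\alpha(z)=z\wedge 1/\alpha .$$
He proves a Neyman–Pearson lemma for a simple alternative $Q$. For a composite alternative $\mathcal Q$, he leaves open the target
$$\inf_{Q\in\mathcal Q}\mathrm E^{Q}[U(\varepsilon^*)-U(\varepsilon)]\ge0\quad\text{for every valid }\varepsilon. \tag{1}$$
Under Neyman–Pearson utility, (1) says that the test $\alpha\varepsilon^*\wedge1$ is uniformly most powerful (UMP).

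We ask what a statistician gives up by choosing another utility in a problem that has UMP tests. By how much must the zero in (1) be lowered, and which e-value should she use?

### 1.1 A Karlin–Rubin theorem for e-values

She should use $f(p)$, where $f$ solves
$$U(f(p))=U(1/p)-\frac{U'(1/p)}{p}-r, \tag{2}$$
and $f(p)=0$ if the right side is below $U(0)$. The constant $r=r(U)$ is the smallest one for which $\int_0^1f\le1$.

This e-value satisfies (1) with $-r(U)$ in place of zero. No smaller constant works in all such problems, or even in all one-parameter exponential families (Theorem 2). We then determine the size of the loss.

- It vanishes only for Neyman–Pearson utility. No other non-trivial utility admits a solution of (1), even for a normal mean (Theorem 3).
- It is at most $\frac14\,(U(\infty)-U(0))$, and $\frac14$ is sharp (Theorem 4).
- It can be finite for unbounded utilities. Theorem 5 gives a necessary and sufficient condition for finite regret in the normal model. If $zU'(z)$ is eventually monotone, then both this condition and $r(U)<\infty$ reduce to $zU'(z)=O(1/\log\log z)$.

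### 1.2 Contributions to the e-value literature

An e-value for a composite alternative usually requires a prior, a minimal effect size or a bounded parameter range. Formula (2) requires only the utility, and its guarantee does not deteriorate with the sample size. To our knowledge, it is the first exact minimax-regret solution for e-values under a general utility.

The argument is not confined to one-sided problems. For an arbitrary hypothesis, Theorem 1 turns any family of tests, nested or not, into one e-value. Its regret exceeds the weighted shortfall in power of the tests by at most $r(U)$. Power guarantees for tests therefore carry over to e-values at a known cost.

### 1.3 Related literature

The closest work concerns log utility. Grünwald, de Heide and Koolen (2024) solve the worst-case problem for monotone likelihood ratio families with a minimal effect size. They also introduce minimax regret for e-values, under the name REGROW. For a simple hypothesis this regret is coding redundancy, which grows like $\frac12\log n$ per parameter on compact sets (Clarke and Barron, 1994). Ram, Larsson, Ruf and Ramdas (2026) prove strong duality for REGROW with bounded e-values and bounded offsets. Arnold and Clerico (2026) treat the mean of a bounded variable.

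Saha and Ramdas (2026) lift simple-hypothesis solutions to worst-case problems that have a least favorable pair. Koobs and Koning (2026) remark that uniform optimality should not be expected beyond Neyman–Pearson utility, and work with a mixture alternative. Theorem 3 proves a precise form of their remark. It complements Pfanzagl (1968), who characterizes models, rather than utilities, by the existence of UMP tests.

Vovk and Wang (2021) describe all admissible p-to-e calibrators, and (2) gives a reason to choose a particular calibrator. Our validity proof uses the fact that comonotone sums are largest in increasing convex order (Meilijson and Nádas, 1979). Equalizing regret across extreme alternatives is a standard minimax device; Bergemann and Schlag (2008) make similar use of it in pricing.

## 2. From a family of tests to one e-value

### 2.1 Background: utility and regret

Let $H$ and $\mathcal Q$ be non-empty sets of probability measures on a sample space $\mathcal X$. An e-value $\varepsilon:\mathcal X\to[0,\infty]$ is *valid* if $\mathrm E^P[\varepsilon]\le1$ for all $P\in H$. Following Larsson, Ramdas and Ruf (2025), write $Q=Q_a+Q_s$. Here $Q_s$ lives on an event that is null under every $P\in H$, and $Q_a$ charges no such event. Valid e-values are finite $Q_a$-almost surely.

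Throughout, $U$ is concave, non-decreasing and finite on $(0,\infty)$, and is extended to $0$ and $\infty$ by limits. We write $U'$ for its right derivative. We assume sublinear growth, $U(z)/z\to0$ as $z\to\infty$. We also assume $U(\infty)>U(1)$, since otherwise the constant $1$ is always optimal.

**Definition 1.** The *regret* of a valid e-value $\varepsilon^*$ is
$$\operatorname{Reg}(\varepsilon^*)=\sup_{Q\in\mathcal Q}\ \sup_{\varepsilon\text{ valid}}\ \mathrm E^{Q_a}[U(\varepsilon)-U(\varepsilon^*)].$$
It is set to $\infty$ if one of these integrands or expectations is ill-defined. The *minimax regret* $R_U(H,\mathcal Q)$ is the infimum of the regret over valid $\varepsilon^*$.

Zero regret is the precise form of (1). We use the following case of Koning (2024, Theorem 1, Proposition 1 and Lemma 2). Let $H=\{P\}$, and let $Q$ have a positive density $L$ with respect to $P$. Then a valid $\varepsilon^*$ has zero regret against $Q$ if and only if, for some $\lambda\in[0,\infty)$,
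$$\varepsilon^*\in\operatorname*{arg\,max}_{0\le z<\infty}\{L\,U(z)-\lambda z\}\quad P\text{-a.s.},\qquad\lambda(1-\mathrm E^P[\varepsilon^*])=0. \tag{3}$$

### 2.2 A utility is a weighting of levels

For $p>0$, define
$$W(p)=U(1/p)-U'(1/p)/p .$$
This is the intercept of the tangent to $U$ at $1/p$. All proofs are in the appendix.

**Lemma 1.** The function $W$ is non-increasing and left-continuous, $W(0+)=U(\infty)$, and
$$\frac1t\int_0^tW(p)\,dp=U(1/t),\qquad t>0. \tag{4}$$
Let $w$ be the measure on $(0,\infty)$ with $w[p,p')=W(p)-W(p')$. Then
$$\widetilde U(z):=W(1)+\int_{(0,1)}(\alpha z\wedge1)\,dw(\alpha)$$
equals $U(z)$ for $z\ge1$, and equals $U(1)+U'(1)(z-1)\ge U(z)$ for $z\le1$. If $U(0)=0$, then $W(p)=w[p,\infty)$ and $U(z)=\int(\alpha z\wedge1)\,dw(\alpha)$.

So $U$ is a mixture of Neyman–Pearson utilities, and $w$ records how much each level matters.

### 2.3 Merging tests across levels

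A *family of tests* is a jointly measurable map $(\alpha,x)\mapsto\tau_\alpha(x)\in[0,1]$ with $\mathrm E^P[\tau_\alpha]\le\alpha$ for all $P\in H$ and $\alpha\in(0,1)$. Its *score* and its *shortfall* against $Q$ are
$$S=W(1)+\int_{(0,1)}\tau_\alpha\,dw(\alpha),\qquad \gamma_Q=\int_{(0,1)}\big(\beta_Q(\alpha)-\mathrm E^Q[\tau_\alpha]\big)\,dw(\alpha),$$
where $\beta_Q(\alpha)$ is the supremum of the power of valid level $\alpha$ tests.

Let $U^{-1}(y)=\inf\{z\ge0:U(z)\ge y\}$, with $\inf\emptyset=\infty$. Define
$$r(U)=\inf\Big\{r\ge0:\int_0^1U^{-1}\big(W(p)-r\big)\,dp\le1\Big\}. \tag{5}$$

**Theorem 1.** Suppose $r(U)<\infty$. For every $H$, every $\mathcal Q$ and every family of tests,
$$\varepsilon_U:=U^{-1}\big(S-r(U)\big)$$
is a valid e-value. It satisfies $U(\varepsilon_U)\ge S-r(U)$ everywhere, and
$$\operatorname{Reg}(\varepsilon_U)\le r(U)+\sup_{Q\in\mathcal Q}\gamma_Q .$$

The deduction $r(U)$ from the score cannot be reduced, even on average and with a known alternative.

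**Proposition 1 (Converse to Theorem 1).** Let $H=\{\mathrm{Unif}(0,1)\}$ and $\tau_\alpha(x)=1\{x\le\alpha\}$, so that $S=W$. For every $r\in[0,r(U))$ there is a $Q$ with a bounded non-increasing density such that every valid $\varepsilon$ satisfies
$$\mathrm E^Q[U(\varepsilon)]\le\mathrm E^Q[S]-r .$$

**Remark 1 (Sequential tests).** Theorem 1 can be applied at any stopping time. It therefore merges a family of anytime valid test processes into an e-process.

## 3. A Karlin–Rubin theorem for the e-value

### 3.1 The exact minimax regret

Call a family of tests *UMP* if $\mathrm E^Q[\tau_\alpha]=\beta_Q(\alpha)$ for all $Q\in\mathcal Q$ and all $\alpha$. The classical theorem provides one for testing $\theta\le\theta_0$ against $\theta>\theta_0$ under a monotone likelihood ratio (Lehmann and Romano, 2022, Theorem 3.4.1).

**Theorem 2.** If $(H,\mathcal Q)$ has a UMP family of tests, then
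$$R_U(H,\mathcal Q)\le r(U).$$
When $r(U)$ is finite, $\varepsilon_U$ has regret at most $r(U)$. Whether finite or not, the bound is sharp in two senses.

1. Equality holds for $H=\{\mathrm{Unif}(0,1)\}$ and $\mathcal Q=\{\mathrm{Unif}(0,t):0<t<1\}$.
2. The supremum of $R_U$ over one-sided problems in one-parameter exponential families is $r(U)$.

For a continuous p-value and $\tau_\alpha=1\{p\le\alpha\}$, the score is $W(p)$ and $\varepsilon_U$ is given by (2).

**Remark 2 (Discrete data).** For a discrete statistic, the UMP tests take fractional values. The score is then the average of $W$ over the interval spanned by the randomized p-value, so $\varepsilon_U$ needs no external randomization.

**Remark 3 (Why the intercept appears).** Against $\mathrm{Unif}(0,t)$, the best e-value earns $U(1/t)$. By (4), this is the mean of $W$ under that alternative. An e-value with utility $W-r$ therefore has the same regret $r$ for every $t$.

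### 3.2 Zero regret

One might hope that (1) can still be met in a familiar model. The next result rules this out.

**Theorem 3.** Let $P_0$ be a non-atomic distribution on $\mathbb R$ whose support is an interval, with $\mathrm E^{P_0}[e^{\theta X}]<\infty$ for all $\theta>0$. Let $dP_\theta\propto e^{\theta x}dP_0$, $H=\{P_0\}$ and $\mathcal Q=\{P_\theta:\theta>0\}$. An e-value with zero regret exists if and only if $U$ is a positive affine transformation of $U^{\mathrm{NP}}_\alpha$ for some $\alpha\in(0,1)$. These are also exactly the utilities with $r(U)=0$.

### 3.3 Bounded utility

**Theorem 4.** Normalize a bounded utility by $U(0)=0$ and $U(\infty)=1$. Then $r(U)\le1/4$.

If $U$ is linear on $[0,1/b]$ and constant on $[1/a,\infty)$, where $0<a<b\le1$, then
$$r(U)\le\frac14\Big(1-\frac ab\Big),$$
with equality for $U(z)=\frac12(az\wedge1)+\frac12(bz\wedge1)$. In particular, the constant $1/4$ cannot be lowered.

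The second condition says that only levels in $[a,b]$ carry weight. The worst case is a statistician who is evenly split between the two ends of this range.

## 4. Unbounded utility and the normal model

Let $H=\{N(0,1)\}$ and $\mathcal Q=\{N(\theta,1):\theta>0\}$. We call this the *one-sided normal problem*. By sufficiency and rescaling, it covers every sample size.

Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, and set
$$z_k=1/\bar\Phi(k),\qquad\Delta_k=U(z_{k+1})-U(z_k).$$
Thus $\Delta_k$ is the utility gained by improving a $k$-sigma rejection by one sigma.

**Theorem 5.** The one-sided normal problem has finite minimax regret if and only if
$$\sum_{k\ge1}\exp(-ck/\Delta_k)<\infty\quad\text{for some }c>0, \tag{6}$$
where terms with $\Delta_k=0$ are zero.

The $k$th term can be read as the share of the validity budget that must be spent near $k$ sigmas.

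For utilities with a regular tail, the same threshold governs the worst case and the normal model in every dimension.

**Corollary 1.** Suppose that $zU'(z)$ is monotone for large $z$, and fix $d\ge1$. The following are equivalent:

1. $r(U)<\infty$;
2. the one-sided normal problem has finite minimax regret;
3. testing $N(0,I_d)$ against $\{N(\theta,I_d):\theta\ne0\}$ has finite minimax regret;
4. $zU'(z)=O(1/\log\log z)$ as $z\to\infty$.

**Remark 4 (Irregular tails).** Without monotonicity, the first two statements can differ. Take $U(z)=\sum_{j\ge1}j\,\big((z/z_{j^2})\wedge1\big)$. Then $\Delta_k=O(\sqrt k)$, so (6) holds. But $zU'(z)$ is unbounded, which forces $r(U)=\infty$ by Step 2 of Appendix A.2.

## 5. Applications to utility functions

### 5.1 Neyman–Pearson utility

For $U^{\mathrm{NP}}_\alpha$, we have $W(p)=1\{p\le\alpha\}/\alpha$ and $r(U)=0$. Hence $\varepsilon_U=\tau_\alpha/\alpha$, which is the Karlin–Rubin test.

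### 5.2 Log utility

Log utility has $zU'(z)=1$, so its regret is infinite. It misses narrowly: if $U(z)=\log z/(\log\log z)^\kappa$ for large $z$, then $r(U)$ is finite exactly when $\kappa\ge1$.

For the capped utility $\log(z\wedge1/\alpha)$, formula (2) gives $f(p)=e^{-r}/\alpha$ for $p\le\alpha$ and $f(p)=e^{-r-1}/p$ otherwise. Hence
$$r(U)=\log\Big(1+\frac{\log(1/\alpha)}{e}\Big).$$
This special case is in substance a redundancy computation for the uniform family, and we claim no novelty for it.

### 5.3 Power utility and capping

For $U(z)=((z\wedge1/\alpha)^h-1)/h$ with $h<1$ and $h\ne0$, we obtain
$$f(p)=\begin{cases}(\alpha^{-h}-hr)_+^{1/h},&p\le\alpha,\\[2pt] \big((1-h)p^{-h}-hr\big)_+^{1/h},&p>\alpha.\end{cases}$$
Without a cap, $r(U)$ is finite exactly when $h<0$.

The uncapped case $h=-1$ minimizes the expected reported level $1/\varepsilon$. Here $r(U)=2/(e^2-1)$, and the minimax rule rejects at level $2p+r(U)$.

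### 5.4 Two levels and step utility

Let $U(z)=v(az\wedge1)+(1-v)(bz\wedge1)$, with $0<v<1$ and $0<a<b\le1$. Then $W$ takes the values $1$, $1-v$ and $0$ on $(0,a]$, $(a,b]$ and $(b,1)$. For $r=v(1-v)(1-a/b)$, substitution gives
$$U^{-1}(W(p)-r)=\frac va1\{p\le a\}+\frac{1-v}b1\{p\le b\}.$$
This integrates to one, and any smaller $r$ gives a larger integral. Hence
$$r(U)=v(1-v)(1-a/b). \tag{7}$$
So for two levels, averaging the two UMP tests is minimax. With equal weights on $1\%$ and $5\%$, one reports $60$, $10$ or $0$, and $r(U)=1/5$.

A step utility that awards $1/3$ at each of the levels $10\%$, $5\%$ and $1\%$ has a concave majorant of this form, with $a=1\%$, $b=5\%$ and $v=5/12$. For that majorant, $r(U)=7/36$.

## 6. Discussion

A statistician who moves from Neyman–Pearson utility to a richer one loses the exact optimality of the one-sided test. She need not take on a prior in exchange. If her utility is bounded, or grows slightly more slowly than the logarithm, one fixed transformation of the p-value keeps her regret bounded over all alternatives and sample sizes.

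The constant $r(U)$ is a worst case over models, and a particular model may allow a smaller regret. For the normal model we have determined when the minimax regret is zero in the attained sense and when it is finite. Its exact value remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The function $t\mapsto tU(1/t)$ is concave, tends to zero at zero, and has left derivative $W$. This gives monotonicity, left-continuity and (4). Letting $t\to0$ and $t\to\infty$ in (4) gives $W(0+)=U(\infty)$ and $W(\infty)=U(0)$.

For $z\ge1$, insert $W(p)=W(1)+w[p,1)$ into $U(z)=z\int_0^{1/z}W$. Tonelli's theorem gives $U(z)=\widetilde U(z)$. On $[0,1]$, the function $\widetilde U$ is affine, with values $U(1)-U'(1)$ at zero and $U(1)$ at one. The last claim follows in the same way from $W(p)=U(0)+w[p,\infty)$. ∎

### A.2 Proof of Theorem 1

Write $r=r(U)$. The epigraph of $U^{-1}$ is the closed convex set $\{(y,z):y\le U(z)\}$. Hence $U^{-1}$ is convex, non-decreasing and lower semicontinuous, and it tends to zero at $-\infty$. By monotone convergence, the infimum in (5) is attained. Since $S\le U(\infty)$, we also have $U(\varepsilon_U)\ge S-r$.

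*Step 1: validity.* Let $a(y)$ be the Lebesgue measure of $\{p\in(0,1):W(p)>y\}$. The restriction of $w$ to $(0,1)$ is the image under $a$ of Lebesgue measure on $(W(1),U(\infty))$. Therefore
$$S=W(1)+\int_{W(1)}^{U(\infty)}\tau_{a(y)}\,dy .$$
For $W(1)\le s<U(\infty)$, the bound $\tau_\alpha\le1$ gives $(S-s)^+\le\int_s^{U(\infty)}\tau_{a(y)}\,dy$. So, for $P\in H$,
$$\mathrm E^P[(S-s)^+]\le\int_s^\infty a(y)\,dy=\int_0^1(W(p)-s)^+\,dp<\infty. \tag{8}$$
For smaller $s$, both ends of (8) increase by the same constant. For larger $s$, both vanish. In particular, $S$ is finite almost surely under every $P\in H$, and so under every $Q_a$.

The function $U^{-1}$ is the supremum of zero and countably many increasing affine functions. It is therefore an increasing limit of non-negative combinations of functions $y\mapsto(y-s)^+$. Now (8) yields
$$\mathrm E^P[\varepsilon_U]\le\int_0^1U^{-1}(W(p)-r)\,dp\le1 .$$

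*Step 2: $zU'(z)$ is bounded on $[1,\infty)$.* By Jensen's inequality and (4),
$$t\,U^{-1}\big(U(1/t)-r\big)\le\int_0^tU^{-1}(W(p)-r)\,dp\to0\quad\text{as }t\to0 .$$
For large $z$, we thus have $U^{-1}(U(z)-r)\le z/2$. This means $U(z)-U(z/2)\le r$, so that $zU'(z)\le2r$. Hence $K:=\sup_{z>0}z\widetilde U'(z)$ is finite.

*Step 3: comparison with the score.* Fix $Q$ with $\gamma_Q<\infty$. We claim that
$$\mathrm E^{Q_a}[\widetilde U(\eta)-S]\le\gamma_Q \tag{9}$$
for every valid $\eta$ such that $(\widetilde U(\eta)-S)^-$ is $Q_a$-integrable.

The test $\alpha\eta\wedge1$ is valid at level $\alpha$. It remains so when set to one on the null event that carries $Q_s$. Hence
$$\mathrm E^{Q_a}[(\alpha\eta\wedge1)-\tau_\alpha]\le\beta_Q(\alpha)-\mathrm E^Q[\tau_\alpha].$$
Define $\widetilde U_n$ and $S_n$ like $\widetilde U$ and $S$, but integrating only over $[1/n,1)$. Fubini's theorem gives $\mathrm E^{Q_a}[\widetilde U_n(\eta)-S_n]\le\gamma_Q$.

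On $\{\eta\ge n\}$, we have $\widetilde U_n(\eta)=W(1/n)\ge S_n$. On $\{\eta<n\}$, we have $S_n\le S$ and
$$\widetilde U(\eta)-\widetilde U_n(\eta)\le n\int_{(0,1/n)}\alpha\,dw=U(n)-W(1/n)=nU'(n)\le K .$$
So $\widetilde U_n(\eta)-S_n\ge-(\widetilde U(\eta)-S)^--K$, and Fatou's lemma proves (9).

*Step 4: regret.* Let $\varepsilon$ be valid and put $\eta=(\varepsilon+\varepsilon_U)/2$. Since $\widetilde U(z/2)\ge\widetilde U(z)-K$,
$$\widetilde U(\eta)-S\ge\max\{\widetilde U(\varepsilon)-S,\,-r\}-K .$$
Thus (9) applies to $\eta$, and it shows that $(\widetilde U(\varepsilon)-S)^+$ is integrable. It follows that (9) holds for $\varepsilon$ too, either by Step 3 or because its left side is $-\infty$.

Finally, $U(\varepsilon_U)$ is finite $Q_a$-almost surely, and $U(\varepsilon)-U(\varepsilon_U)\le\widetilde U(\varepsilon)-S+r$. ∎

### A.3 Proof of Proposition 1

Integrals are over $(0,1)$, and $0\cdot U(z)=0$. The function $f_r=U^{-1}(W-r)$ is non-increasing, is at most $1/p$, and has $\int f_r>1$. Choose $M<\infty$ such that $f=f_r\wedge M$ has integral one.

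There is a $t_0>0$ with $f_r>M$ on $(0,t_0)$. Hence $U(M)<U(\infty)$, so $U'(M)>0$. On $\{f>0\}$, continuity of $U$ gives $U(f)\le U(f_r)=W-r$.

Let $Q$ have density $L=\lambda/U'(f)$ on $\{f>0\}$ and $L=0$ elsewhere, where $\lambda>0$ normalizes. This density is bounded, non-increasing and constant on $(0,t_0)$. Put
$$V(\ell)=\sup_{z>0}\{\ell U(z)-\lambda z\},\qquad\ell\ge0 .$$
By concavity of $U$, we have $V(L)=LU(f)-\lambda f$. Every valid $\varepsilon$ therefore satisfies
$$\int LU(\varepsilon)\le\lambda+\int V(L)=\int LU(f)\le\int LW-r. \tag{10}$$
∎

### A.4 Proof of Theorem 2

The upper bound is Theorem 1 with $\gamma_Q=0$.

For the lower bounds, fix $0\le r<r(U)$ and take $L,\lambda,V,t_0$ from A.3. As $L$ is non-increasing and constant on $(0,t_0)$, there is a probability measure $\pi$ on $[t_0,1]$ with $L=\int t^{-1}1_{(0,t)}\,d\pi(t)$ almost everywhere.

For claim 1, let $q_{k,t}$ be the density of $\mathrm{Unif}(0,tk/(k+1))$. For claim 2, let $q_{k,t}(x)\propto\exp(-(x/t)^k)$ on $(0,1)$. For fixed $k$, the latter are one-sided alternatives to $\mathrm{Unif}(0,1)$ in the exponential family with statistic $-x^k$.

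In both cases $q_{k,t}\le e/t_0$, and $q_{k,t}\to t^{-1}1_{(0,t)}$ in $L^1$ as $k\to\infty$. The mixtures $L_k=\int q_{k,t}\,d\pi(t)$ are thus uniformly bounded and converge to $L$ in $L^1$.

Fix $\delta\in(0,1)$, and use the valid competitor $g_t=\delta+(1-\delta)t^{-1}1_{(0,t)}$ against $q_{k,t}$. Averaging over $\pi$ shows that every valid $\varepsilon$ has
$$\operatorname{Reg}(\varepsilon)\ge\iint q_{k,t}U(g_t)\,dx\,d\pi-\int L_kU(\varepsilon)\ge\iint q_{k,t}U(g_t)\,dx\,d\pi-\lambda-\int V(L_k).$$

The right side does not involve $\varepsilon$. The function $V$ is convex, lower semicontinuous and, by sublinear growth, finite on $[0,\infty)$. It is therefore continuous there. Let $k\to\infty$ and then $\delta\to0$. By bounded convergence, (4) and (10), the right side tends to
$$\int U(1/t)\,d\pi(t)-\lambda-\int V(L)=\int LW-\int LU(f)\ge r .$$
Now let $r\uparrow r(U)$. ∎

### A.5 Proof of Theorem 3

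For Neyman–Pearson utility, $r(U)=0$ by Section 5.1. Whenever $r(U)=0$, Theorem 2 gives an e-value with zero regret. It remains to show that zero regret forces Neyman–Pearson utility.

Call $s$ a supergradient at $z_0$ if $z_0$ maximizes $U(z)-sz$ over $[0,\infty)$. The supergradients at $z_0$ form a closed set, which is bounded if $z_0>0$.

Suppose that $\varepsilon^*$ has zero regret, and apply (3) with $\theta=n\in\mathbb N$. The multiplier is positive. Otherwise $\varepsilon^*$ would maximize $U$ almost surely, and so exceed one. Hence $\mathrm E^{P_0}[\varepsilon^*]=1$. Moreover, there are constants $c_n$ such that, for all $x$ in a set of full measure and all $n$,
$$e^{n(c_n-x)}\text{ is a supergradient at }\varepsilon^*(x).$$

Pass to a subsequence along which $c_n\to c\in[-\infty,\infty]$. For $x<c$, these supergradients are unbounded, so $\varepsilon^*(x)=0$. For $x>c$, they are positive and tend to zero, so $\varepsilon^*(x)$ is the smallest maximizer $z^*$ of $U$. Since $P_0$ is non-atomic and $\varepsilon^*$ has mean one, $z^*$ exists and $P_0(X>c)=1/z^*\in(0,1)$.

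Thus $c$ is interior to the support. Take $n=1$ and let $x\to c$ from each side. Then $e^{c_1-c}$ is a supergradient at both $0$ and $z^*$. So $U$ is affine on $[0,z^*]$ and constant afterwards. ∎

### A.6 Proof of Theorem 4

Fix $0\le r<r(U)$ and take $L$ from A.3. It is itself a valid e-value. By Lemma 1, $w$ is a probability measure, and (10) gives
$$r\le\int L\,(W-U(L))=\int D(\alpha)\,dw(\alpha),\qquad D(\alpha):=\int_0^1L(p)\big(1\{p\le\alpha\}-(\alpha L(p)\wedge1)\big)\,dp .$$
Since $\ell(1-\alpha\ell)^+\le1/(4\alpha)$ for all $\ell\ge0$,
$$D(\alpha)\le\int_0^{\alpha\wedge1}L\,(1-\alpha L)^+\le\frac14. \tag{11}$$
This proves the first claim.

Under the additional assumptions, $w$ lives on $[a,b]$, with $W=1$ on $(0,a]$ and $W=0$ on $(b,1)$. By construction, $L$ is then constant on $(0,a]$ and zero on $(b,1)$. Fix $\alpha\in[a,b]$.

If $\alpha L\ge1$ on $(0,a]$, then the integrand in (11) vanishes there. So
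$$D(\alpha)\le\frac{\alpha-a}{4\alpha}\le\frac14\Big(1-\frac ab\Big).$$

Otherwise $\alpha L<1$ everywhere. Put $m=\int_\alpha^bL$. For $\alpha<b$, the Cauchy–Schwarz inequality on $(0,\alpha)$ and on $(\alpha,b)$ gives
$$D(\alpha)=1-m-\alpha\int L^2\le1-m-(1-m)^2-\frac{\alpha m^2}{b-\alpha}=m-\frac{bm^2}{b-\alpha}\le\frac{b-\alpha}{4b}\le\frac14\Big(1-\frac ab\Big).$$
For $\alpha=b$, it gives $D(b)\le0$. This proves the second bound. The equality case is (7) with $v=1/2$. ∎

### A.7 Proof of Theorem 5

Write $P_\theta=N(\theta,1)$, $\mathrm E^\theta$ for its expectation, and $I_k=[z_k,z_{k+1}]$. We set $\sup\emptyset=0$.

The hazard rate $\varphi/\bar\Phi$ is increasing, and lies between $x$ and $x+1$ for $x\ge0$. It follows that $z_{k+1}\ge e^kz_k$, that $\log z_k\sim k^2/2$, and that
$$\bar\Phi(y-\delta)\le e^{(k+3)\delta}\,\bar\Phi(y)\quad\text{for }y\le k+2,\ \delta\ge0. \tag{12}$$

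**Necessity.** Let $\varepsilon^*$ have regret $R<\infty$. We first free half of the budget at a bounded cost, and then spend it on the evidence levels in one interval $I_k$.

Choose $M\ge1$ with $\mathrm E^0[\varepsilon^*1\{\varepsilon^*>M\}]\le1/4$. Put $\varepsilon'=\frac14+\varepsilon^*1\{\varepsilon^*>M\}$ and $C=U(M)-U(1/4)$. Then $\mathrm E^0[\varepsilon']\le1/2$ and $U(\varepsilon')\ge U(\varepsilon^*)-C$. If $\psi\ge0$ and $\mathrm E^0[\psi]\le1/2$, the competitor $\varepsilon'+\psi$ shows that
$$\mathrm E^\theta\big[(U(\psi)-U(\varepsilon^*))^+\big]\le R+C\quad\text{for all }\theta>0. \tag{13}$$

Define $x(t)\in[-\infty,\infty]$ by $\bar\Phi(x(t))=P_0(\varepsilon^*>t)$, and let
$$b_k=z_k\bar\Phi(x(z_k))+\int_{I_k}\bar\Phi(x(t))\,dt+e^{-k}.$$
For $k\ge2$, the first term is at most $2\int_{I_{k-1}}\bar\Phi(x(t))\,dt$. Since $\int_0^\infty\bar\Phi(x(t))\,dt\le1$, we get $\sum b_k<\infty$.

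Take $k$ so large that $b_k<1/2$. Set
$$\delta=\frac{\log(1/(2b_k))}{k+3}\in(0,1),\qquad y(t)=x(t)\wedge(k+2),\qquad\psi=\sup\{t\in I_k:X>y(t)-\delta\}.$$
By (12) and $z_{k+1}\bar\Phi(k+2)\le e^{-k}$,
$$\mathrm E^0[\psi]\le z_k\bar\Phi(y(z_k)-\delta)+\int_{I_k}\bar\Phi(y(t)-\delta)\,dt\le e^{(k+3)\delta}b_k=\frac12 .$$

For $t\in I_k$, Markov's inequality gives $y(t)\in[k,k+2]$. The classical Neyman–Pearson lemma gives $P_k(\varepsilon^*>t)\le P_k(X>y(t))$. Hence
$$P_k(\varepsilon^*\le t\le\psi)\ge P_k\big(y(t)-\delta<X\le y(t)\big)\ge\varphi(2)\,\delta .$$
Integrate against $U'(t)\,dt$ over $I_k$ and use (13) with $\theta=k$. This yields $\varphi(2)\,\delta\,\Delta_k\le R+C$. So $\exp(-ck/\Delta_k)\le2b_k$ for $c=4(R+C)/\varphi(2)$, which proves (6).

**Sufficiency.** Assume (6). Then $\Delta_k/k\to0$, so $U(z)=O(\log z)$. By concavity, $U'(t)\le t^{-1/2}$ for large $t$.

*Step 1: the optimizer for each $\theta$.* Put
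$$x_\theta(t)=\frac{c_\theta-\log U'(t)}{\theta},\qquad\varepsilon_\theta(x)=\sup\{t>0:x>x_\theta(t)\}.$$
The mean $\mathrm E^0[\varepsilon_\theta]=\int_0^\infty\bar\Phi(x_\theta(t))\,dt$ is finite and continuous in $c_\theta$. It tends to zero as $c_\theta\to\infty$. As $c_\theta\to-\infty$, it tends to the length of $\{U'>0\}$, which exceeds one. Choose $c_\theta$ so that the mean is one.

Since $\varepsilon_\theta(x)$ maximizes $e^{\theta x}U(z)-e^{c_\theta}z$, it has zero regret against $P_\theta$ by (3). Moreover, $t\,\bar\Phi(x_\theta(t))\le1$, so
$$x_\theta(t)\ge k\ \text{ for }t\in I_k,\qquad\varepsilon_\theta(x)\le1/\bar\Phi(x). \tag{14}$$

*Step 2: one threshold function per interval.* Below we use only indices $k\ge1$ with $\Delta_k>0$. For these, $x_\theta(z_k)$ is finite. Choose $\theta_k\ge k/2$ that minimizes $x_\theta(z_k)+4|\theta-k|/k$ over $\theta\ge k/2$, to within $1/k$. Let $y_k(t)=x_{\theta_k}(t)\wedge(k+2)$. We claim that
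$$y_k(t)\le x_\theta(t)+\frac{1+8|\theta-k|}{k}\quad\text{for all }t\in I_k,\ \theta>0. \tag{15}$$

This is clear if $x_\theta(t)\ge k+2$, and it follows from (14) if $\theta<k/2$. Otherwise $A:=x_\theta(t)-x_\theta(z_k)$ lies in $[0,2]$, and
$$x_{\theta_k}(t)-x_{\theta_k}(z_k)=\frac{A\theta}{\theta_k}\le A+\frac{4|\theta-\theta_k|}k .$$
The choice of $\theta_k$ gives
$$x_{\theta_k}(z_k)\le x_\theta(z_k)+\frac{1+4|\theta-k|-4|\theta_k-k|}k .$$
Adding the two bounds and using the triangle inequality proves (15).

*Step 3: the e-value.* Let $\psi_k(x)=\sup\{t\in I_k:x>y_k(t)\}$. It vanishes for $x\le k$ and is at most $\varepsilon_{\theta_k}(x)+z_{k+1}1\{x>k+2\}$. Thus $\mathrm E^0[\psi_k]\le2$. With $\delta_k=1\wedge(c/\Delta_k)$,
$$\mathrm E^0[\psi_k(X-\delta_k)]=\int\psi_k(x)\varphi(x+\delta_k)\,dx\le2e^{-k\delta_k}.$$
The right side is summable by (6). For large enough $N$, the e-value
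$$\varepsilon^*(x)=\frac12+\sum_{k\ge N}\psi_k(x-\delta_k)$$
is therefore valid.

*Step 4: regret.* Suppose that $t\in I_k$ with $k\ge N$, and that $\varepsilon^*(x)<t<\varepsilon_\theta(x)$. Then $x_\theta(t)<x\le y_k(t)+\delta_k$. This interval lies in $[k,k+3]$, and (15) bounds its length. Integrating against $U'(t)\,dt$ gives
$$\mathrm E^\theta\big[(U(\varepsilon_\theta)-U(\varepsilon^*))^+\big]\le U(z_N)-U(\tfrac12)+\sum_{k\ge N}\Big(c+\frac{\Delta_k}k\big(1+8|\theta-k|\big)\Big)\max_{k\le x\le k+3}\varphi(x-\theta).$$
Since $\Delta_k/k$ is bounded, the right side is bounded uniformly in $\theta$. As $\varepsilon_\theta$ has zero regret against $P_\theta$, the regret of $\varepsilon^*$ is finite. ∎

### A.8 Proof of Corollary 1

*1 implies 2.* This follows from Theorem 2.

*3 implies 2.* Restrict $\theta$ to the positive first axis and integrate the e-value over the other coordinates. This preserves validity. By Jensen's inequality, it does not increase the regret.

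*2 implies 4.* Write $m(z)=zU'(z)$, so that $\Delta_k\ge k\inf_{I_k}m$. By (6), $\Delta_k/k\to0$. Hence $m$ tends to zero and is eventually non-increasing. The terms $\exp(-c/m(z_{k+1}))$ are then eventually non-increasing and summable, so they are eventually below $1/k$. This gives $m(z_{k+1})\le c/\log k$. Statement 4 follows because $\log\log z_k\sim2\log k$.

*4 implies 1 and 3.* Integrating the bound on $U'$ shows that, for all $\kappa,j>0$,
$$\sup_{z\ge2}\Big\{U(z)-U\Big(\frac12+\frac{\kappa z}{\log^jz}\Big)\Big\}<\infty. \tag{16}$$

Let $g(p)=\frac12+\kappa\,1\{p\le\frac12\}/(p\log^2p)$, with $\kappa=\frac12\log2$, so that $\int_0^1g=1$. By (16), there is a finite $r$ with $W(p)\le U(1/p)\le U(g(p))+r$ on $(0,1)$. Hence $r(U)\le r$.

On $\mathbb R^d$, put $z(x)=1/\bar\Phi(\|x\|)$ and $\varepsilon^*=\frac12+\kappa z/\log^{d+1}z$. We have $z\le(1+\|x\|)/\varphi(\|x\|)$ and $\log z\ge\log2+\|x\|^2/2$. So $\varepsilon^*$ is valid for small $\kappa$.

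Statement 4 gives $U(z)=O(\log z)$, so Step 1 of A.7 applies. By (3), the e-value $\varepsilon_{\|\theta\|}(\langle\theta,x\rangle/\|\theta\|)$ has zero regret against $N(\theta,I_d)$. By (14), it is at most $z(x)$. Now (16) bounds the regret of $\varepsilon^*$. ∎
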